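# Sharp Exponents and a Phase Transition for Estimating Learnability under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared loss, the risk of the best linear predictor can be estimated from far fewer samples than are needed to learn that predictor. Kong and Valiant (2018) asked what happens for other losses. We answer this for convex Lipschitz losses, sub-Gaussian covariates in $\mathbb R^d$, and arbitrary labels. For the pinball, absolute and hinge losses, the sample complexity at a fixed accuracy $\varepsilon$ is
$$d^{\,1-\exp(-\tilde\Theta(\varepsilon^{-2/5}))}.$$
Over losses with an $\alpha$-Hölder derivative, the sharp exponent is $2/(5+3\alpha)$, which equals $1/4$ for smooth losses. For the pinball loss we also find a phase transition in the sub-Gaussian constant $K$, at $K=\varepsilon^{-3/2}$. For $K\ge\varepsilon^{-2}$ the sample complexity is $d^{\,1-K^{-\Theta(1/\varepsilon)}}$, with no logarithmic gap. The upper bounds come from a martingale inequality. The lower bounds compare a sample with a random parity equation.

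## 1 Introduction

Before collecting a large training set, one would like to know how well the best model in a class would perform. Differences of such optimal risks also define model-free measures of variable importance (Williamson et al., 2023). For linear prediction in $\mathbb R^d$, learning takes order $d$ samples. The question is whether the optimal risk, a single number, can be obtained from many fewer.

For squared loss the answer is well understood. With identity covariance, order $\sqrt d$ samples suffice (Dicker, 2014; Verzelen and Gassiat, 2018), and Kong and Valiant (2018) showed that this needs no model for the labels. For linear models with unknown covariance, they obtained the sample complexity $d^{1-\Theta(\sqrt\varepsilon)}$. They also treated classification in a well-specified logistic model with Gaussian covariates. Chen, Liu and Mukherjee (2024) developed moment estimators for well-specified generalized linear models when $n$ is proportional to $d$.

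These results rely on the quadratic form of the loss or on a model for the labels. Kong and Valiant list general loss functions in their first open direction. The difficulty is that the minimizer of a pinball or hinge risk has no expression in low-order moments. Moreover, when $n\ll d$, a fitted predictor is dominated by noise, and a nonlinear loss turns that noise into bias.

We determine the sample complexity of this problem. It is convenient to write it as $d^{1-e^{-\Lambda(\varepsilon)}}$.

First, we give an estimator for every convex Lipschitz loss. If the derivative of the loss is $\alpha$-Hölder, it achieves $\Lambda(\varepsilon)=\tilde O(\varepsilon^{-2/(5+3\alpha)})$. The main step is an approximation theorem: a nearly optimal predictor lies in the span of certain moment vectors indexed by trees of bounded size.

Second, we prove that the exponent $2/(5+3\alpha)$ is optimal for every $\alpha\in[0,1]$, even when the covariance is known to be the identity. In particular, the $\sqrt d$ rate has no analogue for quantile regression. No fixed power of $d$ below one suffices for all accuracies.

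Third, we determine the role of the tails for the pinball loss. Up to logarithmic factors,
$$\Lambda(\varepsilon)\asymp\min\{(K/\varepsilon)^{2/5},\,1/\varepsilon\}.$$
For $K\ge\varepsilon^{-2}$ we obtain $\Lambda(\varepsilon)\asymp\varepsilon^{-1}\log K$ up to absolute constants.

Section 2 sets up the problem. Section 3 states the upper bounds, and Section 4 the lower bounds and the phase transition. Section 5 discusses related techniques and what remains open. All proofs are in the appendices.

## 2 Preliminaries and Definitions

We observe $n$ independent copies of $(X,Y)\sim P$, where $X\in\mathbb R^d$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 2.1 Assumptions

**Assumption 1 (Loss of Class $\alpha$).** Let $\alpha\in[0,1]$. The loss $\ell(t,y)$ is measurable, and it is convex and 1-Lipschitz in $t$. Its right derivative in $t$ satisfies
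$$|\ell'(s,y)-\ell'(t,y)|\le2|s-t|^\alpha\qquad(s\neq t).$$

Class $0$ contains all convex 1-Lipschitz losses. Examples are the absolute loss, the hinge loss $(1-yt)_+$ with $y=\pm1$, and the pinball loss $\tau(y-t)+(t-y)_+$ with $\tau\in(0,1)$. Class $1$ contains the Huber and logistic losses.

**Assumption 2 (Covariates).** For some $K\ge4$ and every unit vector $u$,
$$\mathbb E(u\cdot X)^2\le1,\qquad \mathbb E\exp\{(u\cdot X)^2/K^2\}\le2 .$$

Nothing is assumed about the law of $Y$ given $X$.

### 2.2 Learnability and Sample Complexity

**Definition 1 (Learnability).** The learnability of $P$ is
$$\mathcal V(P):=\max_{|\theta|\le1}\mathbb E\big[\ell(0,Y)-\ell(\theta\cdot X,Y)\big].$$

The optimal risk is $\mathbb E\ell(0,Y)-\mathcal V(P)$. The first term is a one-dimensional mean, so the dimension enters only through $\mathcal V$.

**Definition 2 (Sample Complexity).** Let $n^*(\varepsilon,d)$ be the least $n\ge1$ for which some estimator is within $\varepsilon$ of $\mathcal V(P)$ with probability at least $2/3$, for every $P$ satisfying Assumption 2. Define $\Lambda(\varepsilon)$ by
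$$1-e^{-\Lambda(\varepsilon)}=\limsup_{d\to\infty}\frac{\log n^*(\varepsilon,d)}{\log d}.$$

Both quantities depend on $\ell$ and $K$.

### 2.3 Tree Moments

Suppose that $Y$ takes finitely many values. Appendix D reduces the general case to this one. Put $g_y(t)=\ell(t,y)-\ell(0,y)$ and $R(\theta)=\mathbb E g_Y(\theta\cdot X)$, so that $\mathcal V=-\min_{|\theta|\le1}R(\theta)$.

Consider rooted trees whose vertices are colored by labels. If the root of $\mathsf T$ has color $y$ and subtrees $\mathsf T_1,\dots,\mathsf T_q$, with $q\ge0$, define recursively
$$v_{\mathsf T}=\mathbb E\Big[\mathbf 1\{Y=y\}\,X\prod_{i=1}^q(X\cdot v_{\mathsf T_i})\Big],\qquad \mu_{\mathsf T}=\mathbb E\Big[\mathbf 1\{Y=y\}\prod_{i=1}^q(X\cdot v_{\mathsf T_i})\Big].$$
We call these the *tree vectors* and *tree moments*. The inner product $v_{\mathsf T}\cdot v_{\mathsf T'}$ is the moment of the tree obtained by attaching $\mathsf T'$ to the root of $\mathsf T$.

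Let $\mathcal H_k$ be the span of the vectors of trees with at most $k$ vertices, with $\mathcal H_0=\{0\}$. Suppose that $p$ is a polynomial of degree at most $D$ in linear forms $w\cdot X$ with $w\in\mathcal H_k$, and that its coefficients depend only on $Y$. Multilinearity gives
$$\mathbb E[pX]\in\mathcal H_{Dk+1},\qquad \mathbb E[p\,(w'\cdot X)X]\in\mathcal H_{Dk+k'+1}\quad\text{for }w'\in\mathcal H_{k'}.\tag{1}$$

## 3 Upper Bounds for Estimating Learnability

### 3.1 Estimation of Tree Moments

Split the sample into $k$ blocks of size $m=\lfloor n/k\rfloor$. For a tree with at most $k$ vertices, assign a different block to each vertex. Let $\hat\mu_{\mathsf T}$ be obtained by replacing each expectation in the recursion with the average over the corresponding block. This takes $O(nd)$ operations. No estimated vector is multiplied by itself, so its variance creates no bias.

**Lemma 1 (Variance of Tree Moments).** Under Assumption 2, $\hat\mu_{\mathsf T}$ is unbiased, and
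$$\operatorname{Var}(\hat\mu_{\mathsf T})\le C_{k,K}\sum_{s=1}^k\frac{d^{s-1}}{m^s}.$$

*Proof.* See Appendix A.

Thus trees with $k$ vertices become accessible at sample size of order $d^{1-1/k}$. It remains to decide how large $k$ must be.

### 3.2 Approximation by Tree Vectors

**Theorem 1 (Approximation Rate).** Suppose that Assumptions 1 and 2 hold and that $Y$ takes finitely many values. For every integer $N\ge1$ and $k=\lceil(NK)^{CN}\rceil$,
$$\min_{\theta\in\mathcal H_k,\,|\theta|\le1}R(\theta)-\min_{|\theta|\le1}R(\theta)\ \le\ \mathcal E(N):=C\min\left\{\frac1N,\ \frac{(K^2\log NK)^{(1+\alpha)/2}}{N^{(5+3\alpha)/2}}\right\}.$$

*Proof.* See Appendices B and C. We split the optimal prediction into $N$ parts according to tree size. By (1), these parts behave nearly as martingale differences. A martingale inequality then bounds the duality gap of the restricted problem.

### 3.3 Sample Complexity

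The estimator replaces the loss by a polynomial. It expresses the risk and the squared norm of $\sum_{\mathsf T}c_{\mathsf T}v_{\mathsf T}$ through tree moments, substitutes their estimates, and minimizes over $c$. The size of this last problem does not depend on $n$ or $d$.

**Theorem 2 (Upper Bound).** Suppose that Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1/2)$, and let $N$ satisfy $\mathcal E(N)\le\varepsilon/10$. There is $k'\le(NK/\varepsilon)^{CN}$ such that, for all $d$,
$$n^*(\varepsilon,d)\le C_{\varepsilon,K,\alpha,N}\ d^{\,1-1/k'}.$$
In particular, $\Lambda(\varepsilon)\le C_K\,\varepsilon^{-2/(5+3\alpha)}\log^{5/4}(1/\varepsilon)$.

*Proof.* See Appendix D.

## 4 Lower Bounds and the Phase Transition

Throughout this section, $\varepsilon$ is smaller than a suitable absolute constant.

### 4.1 Optimality of the Exponent

Define a loss of class $\alpha$ by
$$\ell_\alpha(t,y)=g_\alpha(t-y),\qquad g_\alpha(u)=\int_0^{u_+}\min\{1,x^\alpha\}\,dx.$$
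Thus $\ell_0(t,y)=(t-y)_+$, and $\ell_1$ is a one-sided Huber loss.

**Theorem 3 (Lower Bound).** Let $\alpha\in[0,1]$ and $K\ge4$. For the loss $\ell_\alpha$ and all $d$,
$$n^*(\varepsilon,d)\ge c_{\varepsilon,\alpha}\ d^{\,1-\exp(-c\,\varepsilon^{-2/(5+3\alpha)})}.$$
This holds even if $\mathbb EX=0$ and $\mathbb EXX^\top=I$. With $\alpha=0$, it also holds for the absolute loss and for every pinball loss.

*Proof.* See Appendices E and F.

**Proposition 1 (Hinge Loss).** For the hinge loss with labels $\pm1$ and any $K\ge4$, we have $\Lambda(\varepsilon)\ge c\,\varepsilon^{-2/5}$.

*Proof.* See Appendix F.

Together with Theorem 2, these results show that for each of these losses and every fixed $K$,
$$\lim_{\varepsilon\to0}\frac{\log\Lambda(\varepsilon)}{\log(1/\varepsilon)}=\frac{2}{5+3\alpha}.$$

### 4.2 Dependence on the Tails

**Theorem 4 (Phase Transition).** For the absolute loss and every pinball loss, the following hold with absolute constants.

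(i) If $4\le K\le\varepsilon^{-3/2}$, then
$$c\,(K/\varepsilon)^{2/5}\le\Lambda(\varepsilon)\le C\,(K/\varepsilon)^{2/5}\log^{6/5}(1/\varepsilon).$$

(ii) If $K\ge\varepsilon^{-3/2}$, then
$$c\,\varepsilon^{-1}\log(1+K\varepsilon^{3/2})\le\Lambda(\varepsilon)\le C\,\varepsilon^{-1}\log K.$$

In particular, $\Lambda(\varepsilon)\asymp\varepsilon^{-1}\log K$ when $K\ge\varepsilon^{-2}$. The upper bounds hold for every convex 1-Lipschitz loss. The lower bounds hold for centered isotropic covariates.

*Proof.* See Appendix F.

## 5 Discussion

### 5.1 The Price of a Non-Quadratic Loss

Take $n=d^\beta$ and let $d\to\infty$ with $K$ fixed. For squared loss and isotropic covariates, the estimation error vanishes once $\beta>1/2$. For the pinball loss it stays positive for every $\beta<1$. By Theorems 2 and 3, the attainable accuracy as $\beta\to1$ is
$$\Big(\log\frac1{1-\beta}\Big)^{-5/2+o(1)}.$$
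A polynomial saving is therefore always available, but it shrinks very quickly with $\varepsilon$. Applying Theorem 2 to the full and to a reduced set of covariates gives the same upper bound for the variable importance of the omitted covariates.

### 5.2 Relation to Earlier Techniques

Our statistics extend the path statistics of Kong and Valiant (2018), which are related to higher-order influence functions (Robins et al., 2008). Tree-indexed polynomials also appear in the analysis of message passing (Bayati, Lelarge and Montanari, 2015; Montanari and Wein, 2022).

Our hard instances use the chain structure of oracle lower bounds in convex optimization (Nemirovski and Yudin, 1983). We hide the chain in a random subspace, as in Diakonikolas, Kane and Stewart (2017). Moment matching by duality follows Lepski, Nemirovski and Spokoiny (1999).

The concavity criterion for comparing channels is due to van Dijk (1997); see also Makur and Polyanskiy (2018). Reducing inference to connectivity in a random graph is the idea of information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). Connectivity alone would give a bound governed by the length of the chain. To get one exponential in that length, we keep the parity structure and count even covers, in the sense of Feige, Kim and Ofek (2006).

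### 5.3 Limitations and Future Directions

For fixed $K$, our bounds on $\Lambda$ differ by a factor of at most order $\log^{5/4}(1/\varepsilon)$. We have not tracked the dimension-free prefactors, and one of them comes from a compactness argument. The results therefore describe fixed accuracy and growing dimension.

The exponent $2/(5+3\alpha)$ is sharp over each class of losses, but a particular loss, such as the logistic loss, may be easier. The sharp exponent for exactly Gaussian covariates is also not determined here.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.*
- Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*
- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Burkholder, D. L. (1966). Martingale transforms. *Ann. Math. Statist.*
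- Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika*.
- van Dijk, M. (1997). On a special class of broadcast channels with confidential messages. *IEEE Trans. Inform. Theory*.
- Feige, U., Kim, J. H. and Ofek, E. (2006). Witnesses for non-satisfiability of dense random 3CNF formulas. *FOCS*.
- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
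- Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*.
- Montanari, A. and Wein, A. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. Preprint.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.
- Williamson, B., Gilbert, P., Simon, N. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *J. Amer. Statist. Assoc.*

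## Appendix A. Moment and Smoothing Bounds

Assumption 2 implies $\|w\cdot X\|_q\le CK\sqrt q\,|w|$ and $\|\,|X|\,\|_q\le CK\sqrt{qd}$ for $q\ge2$.

### A.1 Proof of Lemma 1

The estimator averages the kernel
$$h=\prod_i\mathbf 1\{Y_i=y_i\}\prod_{\{i,j\}\text{ an edge}}X_i\cdot X_j$$
over all choices of one observation from the block of each vertex. Hence it is unbiased. For a set $S$ of vertices, let $h_S$ be the conditional expectation of $h$ given the observations at $S$. The Hoeffding decomposition gives
$$\operatorname{Var}(\hat\mu_{\mathsf T})\le\sum_{S\ne\emptyset}m^{-|S|}\,\mathbb Eh_S^2 .$$

Re-root the tree at a vertex of $S$ and compute $h_S$ from the leaves upward. A non-root vertex $i$ that receives vectors $w_1,\dots,w_l$ sends
$$\mathbf 1\{Y_i=y_i\}X_i\prod_j(X_i\cdot w_j)$$
to its parent. If $i\notin S$, this vector is first averaged over $(X_i,Y_i)$.

Condition on the $w_j$. If $i\in S$, Hölder's inequality bounds the $L^q$ norm of the length of this vector by $C_{q,k,K}\sqrt d\prod_j|w_j|$. If $i\notin S$, testing against unit vectors bounds its length by $C_{k,K}\prod_j|w_j|$. The root has no free factor $X_i$, so it contributes no $\sqrt d$.

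Vectors from different children are independent. Induction therefore gives $\|h_S\|_2\le C_{k,K}d^{(|S|-1)/2}$. ∎

### A.2 Polynomial Approximation after Smoothing

Let $\xi_1,\xi_2,\dots$ be independent, with density $f$ proportional to $(\sin(x/4)/x)^4$. They have finite variance, and the Fourier transform of $f$ is supported in $[-1,1]$. Bernstein's inequality for such functions (Boas, 1954, Chapter 11) gives $\|f^{(m)}\|_1\le\|f\|_1=1$ for all $m$.

**Lemma 2 (Smoothing).** Let $F:\mathbb R^N\to[-1,1]$ be measurable, or let $N=1$ and $F$ be 1-Lipschitz. For $\delta\in(0,1)$, put $\bar F(t)=\mathbb EF(t+\delta\xi)$. Let $p$ be the Taylor polynomial of $\bar F$ at $0$ of degree $D=\lceil(CNK/\delta)^2\rceil$. If $t_i=w_i\cdot X$ with $|w_i|\le2$, then $|\bar F(t)-p(t)|$ is bounded by a variable that does not depend on $F$ and has $L^2$ norm at most $2^{-D}$.

*Proof.* All partial derivatives of $\bar F$ of order $D+1$ are bounded by $\delta^{-D-1}$. Hence
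$$|\bar F(t)-p(t)|\le\frac{(\sum_i|t_i|/\delta)^{D+1}}{(D+1)!}.$$
The right side has $L^2$ norm at most $\big(C'NK/(\delta\sqrt{D+1})\big)^{D+1}$ for an absolute $C'$. Take $C=2C'$. ∎

## Appendix B. A Martingale Inequality

**Lemma 3.** Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be $\sigma$-fields, with $N\ge8$. Let $W$ be bounded and $\mathcal F_0$-measurable, and let $s_j$ be $\mathcal F_j$-measurable. Put $M=\sum_{j=1}^Ns_j-W$ and $m_j=\mathbb E[M\mid\mathcal F_j]$. Suppose that the following hold for some $L\ge1$ and $\alpha\in[0,1]$.

(a) $|s_j|\le b_j$ for constants with $\sum_jb_j^2\le L^2$, and $\sum_j\mathbb Es_j^2\le2$.

(b) For $j\ge2$, $\mathbb E[s_j\mid\mathcal F_{j-2}]=0$ and $\mathbb E\big|\mathbb E[s_{j-1}s_j\mid\mathcal F_{j-2}]\big|\le N^{-40}$.

(c) $\mathbb P(|m_j|\le x)\le2x^\alpha$ for all $j$ and all $x>0$.

(d) There are a number $\gamma$ and a random variable $\psi\in[-1,1]$ such that
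$$\mathbb E[\psi(s_1+\dots+s_j-W)]\ge\mathbb E|M|+\gamma\qquad(0\le j<N).$$

Then $\gamma\le C\min\{N^{-1},\,L^{1+\alpha}N^{-(5+3\alpha)/2}\}$.

*Proof.* Assume $\gamma>0$. Write $\mathbb E_j$ for conditional expectation given $\mathcal F_j$, and set
$$\psi_j=\mathbb E_j\psi,\qquad\Delta_j=\psi_j-\psi_{j-1},\qquad q_j=1-|\psi_j|,$$
$$h_j=\mathbb E_j|M|,\qquad e_j=h_j-\psi_jm_j,\qquad G_j=\mathbb Ee_j .$$
Since $|m_j|\le h_j$, we have $e_j\ge q_jh_j\ge0$. By (b),
$$m_j=s_1+\dots+s_j-W+\mathbb E_js_{j+1}\qquad(j<N).\tag{2}$$
Multiply by $\psi_j$, take expectations, and use (d). This gives
$$\gamma+G_j\le-\mathbb E[\psi_js_{j+1}].\tag{3}$$

For $j\ge1$, the right side equals $-\mathbb E[\Delta_js_{j+1}]$. Since $\sum_j\mathbb E\Delta_j^2\le1$, summing and applying Cauchy–Schwarz gives $(N-1)\gamma\le\sqrt2$. This is the first bound. For $j=0$, (3) gives $\gamma+G_0\le\sqrt2$.

For the second bound, put $b=4L/\sqrt N$. Call $j\in[1,N-2]$ *good* if $b_j,b_{j+1},b_{j+2}\le b$. Fewer than $N/16$ indices have $b_j>b$, so at least $N/2$ indices are good. For good $j$, (2) gives
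$$|m_j-m_{j-1}|\le3b,\qquad|m_{j+1}-m_{j-1}|\le4b.$$

**Step 1: Localization near zero.** Fix a good $j$. We split the right side of (3) over $\mathcal F_{j-1}$-measurable events, using $\mathbb E_{j-1}s_{j+1}=0$.

Let $B_1=\{h_{j-1}>10b,\ |m_{j-1}|\ge5b\}$ and $\varsigma=\operatorname{sign}m_{j-1}$. On $B_1$ we have $\varsigma m_j\ge2b$, so $e_j\ge2b|\varsigma-\psi_j|$. Therefore
$$-\mathbb E[\psi_js_{j+1};B_1]=\mathbb E[(\varsigma-\psi_j)s_{j+1};B_1]\le\tfrac12\mathbb E[e_j;B_1].$$

Let $B_2=\{h_{j-1}>10b,\ |m_{j-1}|<5b\}$. On $B_2$ we have $|m_j|\le8b$, so
$$\mathbb E[e_j;B_2]\ge\mathbb E[h_{j-1}-8b;B_2]\ge2b\,\mathbb P(B_2).$$
Hence also $-\mathbb E[\psi_js_{j+1};B_2]\le\frac12\mathbb E[e_j;B_2]$.

Put $\rho_j=|\mathbb E_{j-1}[s_js_{j+1}]|+|\mathbb E_{j-1}[s_{j+1}s_{j+2}]|$. By (b), $\mathbb E\rho_j\le2N^{-40}$. So the event $\{h_{j-1}\le10b,\ \rho_j>b^2N^{-20}\}$ contributes at most $2N^{-20}/b\le N^{-19}$.

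Let $I_j$ be the indicator of $\{h_{j-1}\le10b,\ \rho_j\le b^2N^{-20}\}$, and set $I_j=0$ when $j$ is not good. We have shown that, for good $j$,
$$\gamma+\tfrac12G_j\le\mathbb E\big[|\Delta_j|\,|s_{j+1}|\,I_j\big]+N^{-19}.\tag{4}$$

**Step 2: Quadratic variation near zero.** For good $j$, let $u=m_{j+1}-m_{j-1}$. By (2),
$$u=s_j+s_{j+1}+\mathbb E_{j+1}s_{j+2}-\mathbb E_{j-1}s_j .$$
Thus $\mathbb E_{j-1}[s_{j+1}u]\ge\mathbb E_{j-1}s_{j+1}^2-\rho_j$. Since $2s_{j+1}u\le s_{j+1}^2+u^2$, it follows that
$$\mathbb E_{j-1}s_{j+1}^2\le\mathbb E_{j-1}u^2+2\rho_j .$$

Let $\Phi(x)=x^2$ on $[-14b,14b]$, extended by its tangent lines. Then $\Phi$ is convex and $0\le\Phi(x)\le28b|x|$. The variable $\mathbb E_{j-1}[\Phi(m_{j+1})-\Phi(m_{j-1})]$ is always nonnegative, and it equals $\mathbb E_{j-1}u^2$ when $I_j=1$.

Put $a_j=s_{j+1}^2I_j$, $A_i=\sum_{j>i}a_j$ and $\tilde h_i=h_i+bN^{-19}$. Telescoping gives
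$$\mathbb E_iA_i\le2\,\mathbb E_i\Phi(M)+2b^2N^{-19}\le56\,b\,\tilde h_i.\tag{5}$$

Let $i'$ be the first index at or after $i$ with $h_{i'}\le10b$. Then $A_i=A_{i'}$, and $A_i=0$ if there is no such index. Applying (5) at $i'$ shows that $\mathbb E_iA_i\le Cb^2$ for every $i$.

Next, $a_j$ is $\mathcal F_{j+1}$-measurable and at most $b^2$, and
$$A_i^2\le2\sum_{j>i}a_j(a_j+a_{j+1}+A_{j+1}).$$
Conditioning the $j$th term on $\mathcal F_{j+1}$ yields
$$\mathbb E_iA_i^2\le Cb^2\,\mathbb E_iA_i\le Cb^3\tilde h_i.\tag{6}$$

**Step 3: A contraction.** Put $Q_i=(\sum_{j>i}\Delta_j^2)^{1/2}$. Comparing $\psi$ and $\psi_i$ with the sign of $\psi_i$ gives $\mathbb E_i|\psi-\psi_i|\le2q_i$. Also $|\psi-\psi_i|\le2$.

Burkholder's (1966) inequality states that martingale differences $d_j$ satisfy $\|(\sum d_j^2)^{1/2}\|_p\le C_p\|\sum d_j\|_p$ for $1<p<\infty$. Applied conditionally, it gives $\mathbb E_iQ_i^p\le Cq_i$ for $p=2$ and $p=4/3$. By Hölder's inequality, (5) and (6),
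$$\mathbb E_i\sum_{j>i}|\Delta_j||s_{j+1}|I_j\le\mathbb E_i[Q_iA_i^{1/2}]\le C\min\Big\{(q_ib\tilde h_i)^{1/2},\ q_i^{3/4}(b^3\tilde h_i)^{1/4}\Big\}.$$

Let $1\le T\le N$. By Young's inequality, the right side divided by $T$ is at most
$$\frac{q_i\tilde h_i}{64}+\frac{Cb}{T^2}\min\Big\{1,\Big(\frac{b}{T\tilde h_i}\Big)^2\Big\}.$$
We have $\mathbb E[q_ih_i]\le G_i$. Since $\tilde h_i\ge|m_i|$, (c) bounds the expectation of the last minimum by
$$\int_0^12\Big(\frac b{T\sqrt x}\Big)^\alpha dx\le4(b/T)^\alpha .$$
The terms $N^{-19}$ and $bN^{-19}$ are at most $Cb^{1+\alpha}T^{-2-\alpha}$, because $b\ge N^{-1/2}$.

Now average (4) over any $T$ good indices greater than $i$. One of them, say $j$, satisfies
$$2\gamma+G_j\le\frac{G_i}{32}+\frac{Cb^{1+\alpha}}{T^{2+\alpha}}.\tag{7}$$

**Step 4: Iteration.** Take consecutive groups of good indices of sizes $2,4,\dots,2^S$, with $S$ as large as possible. Then $2^S\ge N/8$. Start from $i=0$ and apply (7) to each group in turn. Since $2^{2+\alpha}\le8<32$, the errors sum geometrically, and
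$$2\gamma\le32^{-S}G_0+Cb^{1+\alpha}2^{-S(2+\alpha)}\le CN^{-5}+CL^{1+\alpha}N^{-(5+3\alpha)/2}.$$
The second term dominates the first. ∎

## Appendix C. Proof of Theorem 1

The excess risk in the theorem is at most $1$. We may therefore assume that $N$ exceeds a large absolute constant. Put $\delta=(NK)^{-100}$, take $D$ from Lemma 2, and let $\theta^*$ minimize $R$ over the unit ball.

**Step 1: Splitting the optimum.** Let $\Pi_m$ be the orthogonal projection onto $\mathcal H_m$. Starting from $k_0=l_1=0$, we choose integers
$$k_j\ge l_j,\qquad l_{j+1}=k_j+Dk_{j-1}+1\qquad(1\le j<N)$$
such that $|(\Pi_{l_{j+1}}-\Pi_{k_j})\theta^*|\le\delta$.

To do so, consider $\lceil\delta^{-2}\rceil$ consecutive intervals of length $Dk_{j-1}+1$, starting at $l_j$. The corresponding components of $\theta^*$ are orthogonal, so one has norm at most $\delta$. Let $k_j$ be the left endpoint of that interval. Then $k_j+1\le3D\delta^{-2}(k_{j-1}+1)$, and so $k_{N-1}\le k$.

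Define
$$\theta_j=(\Pi_{k_j}-\Pi_{l_j})\theta^*\quad(j<N),\qquad\theta_N=(I-\Pi_{l_N})\theta^*,\qquad t_j=\theta_j\cdot X.$$
The $\theta_j$ are orthogonal, $\sum_j|\theta_j|^2\le1$, and $|\theta^*-\sum_j\theta_j|\le\sqrt N\delta$.

Since $\theta_j\perp\mathcal H_{l_j}$, property (1) gives, for $j\ge2$,
$$\mathbb E[p\,t_j]=\mathbb E[p\,t_{j-1}t_j]=0.\tag{8}$$
Here $p$ is any polynomial of degree at most $D$ in $t_1,\dots,t_{j-2}$ with coefficients depending on $Y$.

**Step 2: Reduction to the absolute loss.** Given $Y$, and independently of $X$, draw $W_0\in[-\infty,\infty]$ with distribution function $(1+g_Y')/2$. Let $W$ be $W_0$ clipped to $[-B,B]$, where $B=1/\delta$.

For $|t|\le B$ we have $g_Y(t)=\mathbb E[|t-W|-|W|\mid Y]$, because the two sides vanish at zero and have the same derivative. Both sides are 1-Lipschitz on $\mathbb R$. Hence $R_1(\theta)=\mathbb E|\theta\cdot X-W|$ satisfies
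$$|R_1(\theta)-\mathbb E|W|-R(\theta)|\le2\,\mathbb E(|\theta\cdot X|-B)_+\le\delta\qquad(|\theta|\le1).$$

Let $R_1^\circ$ be the minimum of $R_1$ over the unit ball of $\mathcal H_k$. By the minimax theorem, there is a random variable $\psi\in[-1,1]$ such that
$$\mathbb E[\psi(\theta\cdot X-W)]\ge R_1^\circ\qquad(\theta\in\mathcal H_k,\ |\theta|\le1).\tag{9}$$

**Step 3: The filtration.** Take the $\xi_i$ of Appendix A.2, independent of everything else, and let
$$\mathcal F_j=\sigma\big(Y,\ W,\ t_i+\delta\xi_i:i\le j\big).$$
Consider an $\mathcal F_{j-2}$-measurable test variable bounded by $1$. Averaging it over $W$ and $\xi$ gives, for each value of $Y$, a function $\bar F(t_1,\dots,t_{j-2})$ as in Lemma 2. That lemma, (8) and Cauchy–Schwarz give
$$\mathbb E\big|\mathbb E[t_j\mid\mathcal F_{j-2}]\big|+\mathbb E\big|\mathbb E[t_{j-1}t_j\mid\mathcal F_{j-2}]\big|\le CK^22^{-D}\le\delta .$$

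Let $s_j^0$ be $t_j+\delta\xi_j$ clipped to $[-L_0|\theta_j|,L_0|\theta_j|]$, where $L_0=CK\sqrt{\log NK}$. For $C$ large enough, the sub-Gaussian tail bound gives $\|s_j^0-t_j\|_2\le C\delta$. Put
$$s_1=s_1^0,\qquad s_j=s_j^0-\mathbb E[s_j^0\mid\mathcal F_{j-2}]\quad(j\ge2).$$
The subtracted term is bounded by $L_0$ and has $L^1$ norm at most $C\delta$. Therefore
$$\|s_j-t_j\|_2\le C\sqrt{L_0\delta}\le N^{-45}.$$

**Step 4: Applying Lemma 3.** Conditions (a) and (b) now hold with $b_j=2L_0|\theta_j|$ and $L=2L_0$.

Given $Y$, the variable $W$ is independent of $(X,\xi)$. So $m_j+W$ is a function of $(Y,X,\xi)$ alone. It is bounded by $2L_0N<B-1$. For $x<1$, Assumption 1 then gives $\mathbb P(|m_j|\le x)\le(2x)^\alpha$. For $x\ge1$, condition (c) is trivial.

Finally, apply (9) to $\theta_1+\dots+\theta_j$ for $j<N$. This gives (d) with $\gamma=R_1^\circ-R_1(\theta^*)-N^{-40}$. The theorem follows from Lemma 3 and the comparison between $R_1$ and $R$. ∎

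## Appendix D. Proof of Theorem 2

**Step 1: Finitely many labels.** Consider the functions $g$ with $g(0)=0$ that satisfy Assumption 1. By the Arzelà–Ascoli theorem, they form a totally bounded set for the distance $\sup_t|g(t)-\tilde g(t)|/(1+t^2)$. Replace each label $y$ by the element of a fixed finite $\varepsilon/20$-net that is nearest to $\ell(\cdot,y)-\ell(0,y)$. This changes $\mathcal V$ by at most $\varepsilon/10$.

**Step 2: Bounded coefficients.** Take $k$ from Theorem 1. Write $\theta_c=\sum_{|\mathsf T|\le k}c_{\mathsf T}v_{\mathsf T}$ and $R^*=\min_{|\theta|\le1}R(\theta)$. We claim that there is $A$, independent of $d$ and $P$, such that some $c$ with $\|c\|_1\le A$ satisfies
$$|\theta_c|<1,\qquad R(\theta_c)<R^*+\varepsilon/5.\tag{10}$$

Project $X$ onto the span of $\mathcal H_k$ and $\theta^*$. This preserves Assumption 2, the value $R^*$, and the values of $R$ on that span. By induction on the tree, it also preserves $v_{\mathsf T}$ for $|\mathsf T|\le k$. So it suffices to prove the claim in one fixed dimension, equal to the number of these trees plus one.

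In that dimension, the admissible laws form a weakly compact set. By uniform integrability, $v_{\mathsf T}$, $R(\theta_c)$ and $R^*$ depend continuously on the law. For each law, Theorem 1 followed by a slight shrinkage gives a $c$ satisfying (10). The same $c$ works in a neighborhood of that law, and a finite subcover proves the claim.

**Step 3: The estimator.** Apply Lemma 2 to each $g_y$, with $\delta$ a small multiple of $\varepsilon$. This gives polynomials $p_y$ of degree $D'\le C(K/\varepsilon)^2$ such that
$$|\mathbb Ep_Y(\theta\cdot X)-R(\theta)|\le\varepsilon/10\qquad(|\theta|\le2).$$

Both $\mathbb Ep_Y(\theta_c\cdot X)$ and $|\theta_c|^2$ are polynomials in $c$. Their coefficients are known linear combinations of moments of trees with at most $k'=D'k+1$ vertices. Substitute the estimates of Section 3.1, and call the results $\hat R(c)$ and $\hat Q(c)$. Output
$$\hat{\mathcal V}=-\min\{\hat R(c):\ \|c\|_1\le A,\ \hat Q(c)\le1+\varepsilon/10\}.$$

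The number of moments involved and the bound $A$ do not depend on $d$. Let $n\ge C_{\varepsilon,K,\alpha,N}\,d^{1-1/k'}$. By Lemma 1 and Chebyshev's inequality, with probability at least $2/3$ both polynomials are estimated within $\varepsilon/10$, uniformly over $\|c\|_1\le A$.

On this event, the vector $c$ in (10) is feasible. Every feasible $c$ has $|\theta_c|\le1+\varepsilon/10$, and hence $R(\theta_c)\ge R^*-\varepsilon/10$. Thus $|\hat{\mathcal V}+R^*|\le2\varepsilon/5$. With Step 1, this proves the bound on $n^*$.

For the last assertion, take
$$N=\big\lceil C_K\,\varepsilon^{-2/(5+3\alpha)}(\log1/\varepsilon)^{(1+\alpha)/(5+3\alpha)}\big\rceil .$$
Then use $\Lambda\le\log k'$ and $(1+\alpha)/(5+3\alpha)\le1/4$. ∎

## Appendix E. Indistinguishable Chains

Let $U,V$ be independent, centered and finitely supported. Put $Z=V+U$ and $Z'=V-U$. We call $(U,V)$ a *link of order* $D\ge1$ if
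$$\mathbb E[Z^iZ']=\mathbb E[Z(Z')^i]=0\qquad(0\le i\le D).$$

**Proposition 2.** Let $r\ge2$ be even, $a=r^{-1/2}$ and $y\in\mathbb R$. Let $(U,V)$ be a link of order $D$ with $|U|,|V|\le K/8$ and $\mathbb EU^2+\mathbb EV^2\le(r+1)/4$. Suppose that
$$\Gamma:=\min_{|x|\le2a}\mathbb Eg_\alpha\Big(\frac{2aU}{r+1}+xV-y\Big)-\mathbb Eg_\alpha(2aV-y)>4\varepsilon .$$
Then, for the loss $\ell_\alpha$ and some $c'>0$ independent of $d$,
$$n^*(\varepsilon,d)\ge c'd^{\,1-1/m},\qquad m=(D+1)^{r/2-1}.$$
The hard distributions have centered isotropic covariates.

*Proof.* By decreasing $c'$, we may assume $d\ge r$.

**Step 1: Construction.** Let $\omega\in\{\pm1\}$ be a hidden bit. With probability $1/2$, choose a component $j$ uniformly from $\{0,\dots,r\}$ and define $(\zeta,Y)\in\mathbb R^r\times\mathbb R$ by the table below. Here $\mathbf e_1,\dots,\mathbf e_r$ is the standard basis.

| Component | $\zeta$ | $Y$ |
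|---|---|---|
| $j=0$ | $Z'\mathbf e_1$ | $y-aZ$ |
| $0<j<r/2$ | $Z\mathbf e_j+Z'\mathbf e_{j+1}$ | $y$ |
| $j=r/2$ | $Z\mathbf e_j+\omega Z'\mathbf e_{j+1}$ | $y$ |
| $r/2<j<r$ | $Z\mathbf e_{j+1}+Z'\mathbf e_j$ | $y$ |
| $j=r$ | $Z'\mathbf e_r$ | $y-aZ$ |

Let $G\sim N(0,I_r)$ be independent and let $\eta>0$ be small. Set $\tilde\zeta=\zeta+\eta G$ with probability $1-\eta$, and $\tilde\zeta=G$ otherwise.

Averaged over these components, $\zeta$ is centered with covariance $\frac{2\mathbb EZ^2}{r+1}I_r\preceq\frac12I_r$. So $\tilde\zeta$ has covariance $vI_r$ for some $v\in(0,1)$. With the remaining probability $1/2$, use a *filler* component: $\tilde\zeta\sim N(0,(2-v)I_r)$ and $Y=y_\infty$, a large constant.

Take $r$ disjoint blocks of $d'=\lfloor d/r\rfloor$ coordinates. For $\sigma\in\{\pm1\}^d$, let $O$ be the $d\times r$ matrix whose $i$th column equals $\sigma/\sqrt{d'}$ on block $i$ and zero elsewhere. With an independent $G'\sim N(0,I_d)$, put
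$$X=O\tilde\zeta+(I-OO^\top)G'.$$

Then $X$ is centered and isotropic. Given the discrete choices, any unit projection of $X$ is Gaussian with variance at most $2$ and mean at most $K/4$ in absolute value. Its exponential moment in Assumption 2 is therefore at most $e^{1/8}(1-8/K^2)^{-1/2}<2$.

**Step 2: Separation.** By Jensen's inequality, an optimal predictor lies in the range of $O$. So $\mathcal V$ does not depend on $\sigma$ or $d$. As $\eta\to0$ and $y_\infty\to\infty$, the risk of $O\theta$ converges, uniformly over $|\theta|\le1$, to
$$\frac1{2(r+1)}\sum_{j=0}^r\mathbb Eg_\alpha(u_jU+x_jV-y).$$
Here $u_j$ and $x_j$ are the difference and the sum of the coefficients of $Z$ and $Z'$ in $\theta\cdot\zeta-Y$.

If $\omega=1$, take $\theta=(a,\dots,a)$. Then $u_j=0$ and $x_j=2a$ for all $j$.

If $\omega=-1$, the $u_j$ telescope. Every $\theta$ in the unit ball has
$$\sum_ju_j=2a,\qquad\sum_j|x_j|\le2a+2\|\theta\|_1\le2a(r+1).$$
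By convexity, the two limiting minimal risks differ by at least $\Gamma/2$. The law of $Y$ does not depend on $\omega$. We can thus fix $\eta$ and $y_\infty$ so that the two values of $\mathcal V$ differ by more than $2\varepsilon$.

**Step 3: Hermite coefficients.** We give the observer the pair $J$ consisting of the component and the label. It takes finitely many values, with probabilities $w_J$ that do not depend on $(\omega,\sigma)$.

Given $J$, let $f_{J,\omega}$ be the density of $\tilde\zeta$ relative to $N(0,I_r)$. It is at least $f_0=\min\{\eta,2^{-r/2}\}$. In the orthonormal Hermite basis,
$$f_{J,\omega}=\sum_{\nu\in\mathbb N^r}c_{J,\nu}\,\omega^{e(J,\nu)}H_\nu .$$
Here $e(J,\nu)=1$ if the component is $r/2$ and $\nu_{r/2+1}$ is odd, and $e(J,\nu)=0$ otherwise.

Each conditional law is a finite mixture of spherical Gaussians with variances in $(0,2)$. Hence $f_{J,\omega}$ and all its derivatives are square integrable under $N(0,I_r)$. It follows that $\sum_\nu\|\nu\|_1^qc_{J,\nu}^2<\infty$ for every $q\ge0$.

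The coefficients satisfy
$$c_{J,\nu}\ne0,\quad\nu_i=1,\quad1<i<r\quad\Longrightarrow\quad\max\{\nu_{i-1},\nu_{i+1}\}\ge D+1.\tag{11}$$
To see this, note that $H_\nu$ is linear in coordinate $i$, so the centered Gaussian parts contribute zero. Averaging $H_\nu(\zeta+\eta G)$ over $G$ gives $\zeta_i$ times a polynomial of degree at most $\nu_l$ in each other $\zeta_l$. Either $\zeta_i=0$ in the component, or the only other nonzero coordinate is adjacent to $i$. In the latter case the link identities give (11).

For a unit vector $u$, we have $H_l(u\cdot x)=\sum_{\|\lambda\|_1=l}(l!/\lambda!)^{1/2}u^\lambda H_\lambda(x)$. So the density of $X$ given $J$, relative to $N(0,I_d)$, has the form
$$F_{\omega,\sigma}(J,x)=\sum_{\lambda\in\mathbb N^d}C_{J,\lambda}\,\chi_{J,\lambda}(\omega,\sigma)H_\lambda(x),\qquad\chi_{J,\lambda}=\omega^{e(J,\nu)}\sigma^\lambda .$$
Here $\nu$ lists the block totals of $\lambda$.

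Put $S=\sum_{J,\lambda}w_JC_{J,\lambda}^2=\sum_{J,\nu}w_Jc_{J,\nu}^2$. This lies in $[1,\infty)$ and does not depend on $d$. The probability law $w_JC_{J,\lambda}^2/S$ can be sampled in two stages:

1. Draw $(J,\nu)$ with probability $w_Jc_{J,\nu}^2/S$.
2. Make $\nu_i$ independent uniform draws from each block $i$, and let $\lambda$ record the counts.

An *equation* is such a pair $(J,\lambda)$ together with the sign $\chi_{J,\lambda}(\omega,\sigma)$.

**Step 4: Comparison with equations.** A *thinned sample* equals $(J,X)$ with probability $p=f_0/S$ and is blank otherwise. We show that, under any prior $\pi$ on $(\omega,\sigma)$, it carries no more information about $\omega$ than one equation.

Regard the output entropy of each channel, relative to a fixed reference measure, as a function of $\pi$. Let $\pi$ have full support, and let $\rho$ be a signed measure of total mass zero. Write $F_\pi$ and $F_\rho$ for the integrals of $F$ against $\pi$ and $\rho$.

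For a thinned sample, minus the second derivative of the entropy in direction $\rho$ is
$$p\int\frac{F_\rho^2}{F_\pi}\le\frac p{f_0}\sum_{J,\lambda}w_JC_{J,\lambda}^2\langle\rho,\chi_{J,\lambda}\rangle^2=\mathbb E_{J,\lambda}\langle\rho,\chi_{J,\lambda}\rangle^2,$$
by Parseval's identity. For an equation, the same quantity is
$$\mathbb E_{J,\lambda}\frac{\langle\rho,\chi_{J,\lambda}\rangle^2}{1-\langle\pi,\chi_{J,\lambda}\rangle^2},$$
where constant characters contribute zero. This is at least as large.

Hence the equation entropy minus the thinned-sample entropy is concave in $\pi$, and by continuity this holds on the whole simplex. Jensen's inequality for the two conditional priors given $\omega$ proves the comparison.

Now let $(\omega,\sigma)$ be uniform. Replace $n'$ thinned samples by equations one at a time. At each replacement, apply the comparison to the posterior given the other outputs. The chain rule gives
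$$I(\omega;\ n'\text{ thinned samples})\le I(\omega;\ n'\text{ equations}).\tag{12}$$

**Step 5: Even covers.** Equations are linear over $\mathbb F_2$. Given their indices, they either determine $\omega$ or are independent of it. If they determine it, some subset draws every coordinate an even number of times and contains an equation with $e=1$.

Form the bipartite multigraph of this subset, with one edge for each draw of a coordinate by an equation. Keep the connected component of an equation with $e=1$. Suppose that this component is a tree, and root it at that equation. Every coordinate vertex has even degree, so it has a child.

Put $\operatorname{dep}(i)=\min\{i,r+1-i\}$. We claim that a coordinate vertex in block $i$ has at least $(D+1)^{\operatorname{dep}(i)-1}$ equations below it. We argue by induction from the leaves. The claim is clear when $\operatorname{dep}(i)=1$. Otherwise, take a child equation of the vertex.

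- If that equation has $\nu_i\ge2$, it has a child in block $i$, and the induction hypothesis applies.
- If it has $\nu_i=1$, then by (11) it has at least $D+1$ children in an adjacent block. Each has at least $(D+1)^{\operatorname{dep}(i)-2}$ equations below it.

This proves the claim. The root has a child in block $r/2+1$, whose depth is $r/2$. So the tree contains at least $m$ equations.

Consequently, $\omega$ can be determined only if the full multigraph contains $m$ connected equations, or a cycle through at most $m$ equations.

Condition on all the pairs $(J,\nu)$. A connected set of $m$ equations requires $m-1$ coincidences between draws, arranged as a forest. Any specified such arrangement has probability at most $(d')^{-(m-1)}$. A cycle through $l$ equations requires $l$ coincidences between disjoint pairs of draws, which have probability at most $(d')^{-l}$.

The number of ways to select the draws is polynomial in the variables $\|\nu\|_1$, and these have moments of all orders. Therefore, for some $C'$ independent of $d$ and $n'$,
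$$I(\omega;\ n'\text{ equations})\le C'\Big(\frac{(n')^m}{d^{m-1}}+\sum_{l=1}^m\Big(\frac{n'}d\Big)^l\Big).\tag{13}$$

**Step 6: Conclusion.** Suppose that an estimator succeeds with $1\le n\le c'd^{1-1/m}$ samples, and put $n'=\lceil20n/p\rceil$. By Chebyshev's inequality, $n'$ thinned samples contain at least $n$ actual samples with probability at least $0.94$. By Step 2, the estimator then yields a test for $\omega$ with error at most $1/3+0.06<0.4$.

For small $c'$, however, (12) and (13) bound the information by $0.01$. Pinsker's inequality shows that every test has error at least $(1-\sqrt{0.02})/2>0.42$. This is a contradiction. ∎

## Appendix F. Proofs for Section 4

### F.1 Proof of Theorem 3

Let $q=1/(8(r+1))$, and let $B,B'$ be independent Bernoulli$(q)$ variables. Put
$$U=\tfrac12(B-q),\qquad V=\tfrac12(q-B'),\qquad y=aq.$$
The variables $U$ and $V$ are centered and have equal variances, so they form a link of order $1$. They satisfy the size conditions of Proposition 2 with $K=4$, and hence with every larger $K$.

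Since $2aV\le y$, we have $\mathbb Eg_\alpha(2aV-y)=0$. On the event $\{B=1,B'=0\}$, every $|x|\le2a$ satisfies
$$\frac{2aU}{r+1}+xV-y\ge\frac{a(1-q)}{r+1}-2aq\ge\frac a{2(r+1)}.$$
Hence
$$\Gamma\ge q(1-q)\,g_\alpha\Big(\frac a{2(r+1)}\Big)\ge c\,r^{-(5+3\alpha)/2}.$$

Choose an even $r\asymp\varepsilon^{-2/(5+3\alpha)}$ for which this exceeds $4\varepsilon$. Proposition 2 applies with $m=2^{r/2-1}$ and proves the bound for $\ell_\alpha$.

The pinball loss differs from $\ell_0$ by $\tau(y-t)$. This term does not affect $\mathcal V$ when $\mathbb EX=0$. The absolute loss is twice the pinball loss with $\tau=1/2$. ∎

### F.2 Proof of Theorem 4

The upper bounds follow from Theorem 2 with $\alpha=0$. Take $N=\lceil C(K/\varepsilon)^{2/5}\log^{1/5}(1/\varepsilon)\rceil$ in case (i), and $N=\lceil C/\varepsilon\rceil$ in case (ii).

For the lower bounds, we construct links of higher order. Put $\kappa=K/8$. Let $z>0$ and an integer $D\ge1$ satisfy
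$$z^2\le r/16,\qquad16zD(r+1)\le\kappa.\tag{14}$$

Let $\mathcal I=[\kappa^2/(4D^2),\kappa^2]$. By the extremal growth property of Chebyshev polynomials, every polynomial $Q$ of degree less than $D$ satisfies
$$|Q(z^2)|\le\cosh\Big(D\operatorname{arccosh}\big(1+\tfrac2{3D^2}\big)\Big)\max_{\mathcal I}|Q|\le4\max_{\mathcal I}|Q|.$$
By the Hahn–Banach and Carathéodory theorems, there is a finitely supported signed measure $\mu=\mu^+-\mu^-$ on $\mathcal I$, of total variation at most $4$, with $Q(z^2)=\int Q\,d\mu$ for all such $Q$.

Let $U$ and $V$ be independent and symmetric. On $(0,\infty)$, give $U^2$ and $V^2$ the respective laws
$$\tfrac12\delta_{z^2}+\frac{z^2}{2x}\mu^-(dx)\qquad\text{and}\qquad\frac{z^2}{2x}\mu^+(dx).$$
By (14), each has mass at most one. Put the remaining mass at zero.

Taking $Q(x)=x^{i-1}$ for $1\le i\le D$ shows that $U$ and $V$ have the same moments through order $2D$. Their joint moments through that order are therefore invariant under $(U,V)\mapsto(V,U)$ and $(U,V)\mapsto(-V,-U)$. The first map fixes $Z$ and negates $Z'$, and the second fixes $Z'$ and negates $Z$. Thus $(U,V)$ is a link of order $D$.

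Moreover,
$$|U|,|V|\le\kappa,\qquad\mathbb EU^2=\mathbb EV^2\le2z^2,$$
$$\mathbb E|U|\ge\frac z2,\qquad\mathbb E|V|\le\frac{4z^2D}\kappa\le\frac z{4(r+1)}.$$
The size conditions of Proposition 2 hold. With $y=0$, Jensen's inequality in $V$ gives
$$\Gamma\ge a\Big(\frac{\mathbb E|U|}{r+1}-\mathbb E|V|\Big)\ge c\,z\,r^{-3/2}.$$

In case (i), take $D=1$ and the largest $z$ allowed by (14). Then $\Gamma\ge c\min\{r^{-1},Kr^{-5/2}\}$. Since $(K/\varepsilon)^{2/5}\le1/\varepsilon$ in this case, we have $\Gamma>4\varepsilon$ for some even $r\asymp(K/\varepsilon)^{2/5}$.

In case (ii), take $z=\sqrt r/4$ and an even $r\asymp1/\varepsilon$ with a sufficiently small constant. Then $\Gamma>4\varepsilon$, and (14) permits $D=\lceil K\varepsilon^{3/2}\rceil$.

In both cases, Proposition 2 gives $\Lambda\ge(r/2-1)\log(D+1)$ for $\ell_0$. This transfers to the pinball and absolute losses as in Appendix F.1. Finally, $K\ge\varepsilon^{-2}$ implies $K\varepsilon^{3/2}\ge K^{1/4}$, which gives the last assertion. ∎

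### F.3 Proof of Proposition 1

Start from the distributions of Appendix F.1 with $\alpha=0$. Outside the filler component they satisfy $|Y|\le1$. Generate $\tilde X\in\mathbb R^{1+d}$ as follows.

- With probability $1/8$ each, set $\tilde X=(2,0)$ or $\tilde X=(-1,0)$.
- With probability $1/32$, draw $(X,Y)$. Set $\tilde X=(2+Y,-X/\sqrt3)$, unless the draw is a filler, in which case set $\tilde X=0$.
- Otherwise, set $\tilde X=0$.

Give every point the label $+1$. For a unit vector $u$,
$$\mathbb E(u\cdot\tilde X)^2\le\tfrac58+\tfrac{10}{32}<1,\qquad\mathbb Ee^{(u\cdot\tilde X)^2/K^2}\le e^{1/4}+\tfrac1{16}e^{9/16}<2 .$$
So Assumption 2 holds.

At a predictor $(\theta_0,\theta)$ in the unit ball, the first two atoms contribute $\frac18(\frac32+|\theta_0-\frac12|)$ to the hinge risk. Move $\theta_0$ to $\frac12$ and project $\theta$ onto the ball of radius $\sqrt3/2$. The projection moves $\theta$ by at most $|\theta_0-\frac12|$. So the rest of the risk rises by at most $\frac{3+1}{32}|\theta_0-\frac12|$, and some minimizer has $\theta_0=\frac12$.

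At $\theta_0=\frac12$, the loss on a non-filler draw is $\frac12(\theta'\cdot X-Y)_+$. Here $\theta'=2\theta/\sqrt3$ ranges over the unit ball. By Step 2 of Appendix E, for small $\eta$ the optimal hinge risks under $\omega=\pm1$ differ by at least $c\,r^{-5/2}$.

Each new sample is generated from at most one original sample. Steps 3 to 6 of Appendix E therefore still apply. Taking $r\asymp\varepsilon^{-2/5}$ completes the proof. ∎
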